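# Convergence rates and selection of MAP estimators for Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a posterior on a separable Banach space with a Gaussian prior and a continuous potential that has a subquadratic lower bound. Centres of almost most probable $\delta$-balls are known to converge, along subsequences, to minimizers of the Onsager–Machlup functional. We make this quantitative. Suppose that the limit is nondegenerate and that the potential has Hölder smoothness $s\le 3$ there. Up to an explicit optimization error, the barycentres of the balls converge in Cameron–Martin norm at rate $\delta^\beta$, where $\beta=\max\{s/2,s-1\}$, and the centres lie within $\delta+O(\delta^\beta)$ of the limit. Neither the exponent nor the term $\delta$ can be improved in general, but the term $\delta$ disappears in Hilbert space. For potentials on a Hilbert space that factor smoothly through a Hilbert–Schmidt operator, exact maximizers accumulate only at those minimizers where the Laplacian of the potential is least. At a nondegenerate limit we then compute the leading term of the error.

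## 1 Introduction

Dashti, Law, Stuart and Voss [3] proposed to obtain MAP estimators on function spaces from the centres $z^\delta$ of most probable balls of radius $\delta$. Wacker [12] pointed out that their arguments rely on Hilbert space structure. His main theorem asserts that, on a Banach space and for a locally Lipschitz potential, a subsequence of $(z^\delta)$ converges strongly to a point of the Cameron–Martin space. Complete proofs were later given in Hilbert spaces [5, 6] and for diagonal priors on $\ell^p$ [5]. The closest result to ours is that of Lambley [8], who works under the following hypothesis. We assume it throughout.

**(A)** $X\neq\{0\}$ is a separable real Banach space. The prior $\mu_0$ is a centred Gaussian measure with full support and Cameron–Martin space $(E,|\cdot|_E)$. The posterior is $\mu=Z^{-1}e^{-\Phi}\mu_0$, where $\Phi:X\to\mathbb R$ is continuous and $\Phi+\eta\|\cdot\|^2$ is bounded below for every $\eta>0$.

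The statement in [12] has no lower bound on $\Phi$. Some condition at infinity is needed even on $\mathbb R$, where a density can have ever higher peaks.

Let $B_\delta(z)$ denote the closed ball, and put
$$I(u)=\tfrac12|u|_E^2+\Phi(u),\qquad m=\inf_E I,\qquad \mathcal M=\operatorname{arg\,min}_E I,\qquad M_\delta=\sup_{z\in X}\mu(B_\delta(z)).$$
Call $z$ an *$\varepsilon$-maximizer at radius $\delta$* if $\mu(B_\delta(z))\ge e^{-\varepsilon}M_\delta$. Approximate maximizers were introduced in [5]. Exact ones exist if $X$ is reflexive [11, Theorem 2.1].

Lambley proves that asymptotically maximizing families have limit points in $\mathcal M$, and that $\mathcal M$ consists of the points $v$ with $\mu(B_\delta(v))/M_\delta\to1$ [8, Theorem 1.1, Lemmata 4.4 and 4.5]. These results do not say how fast the maximizers converge, or which minimizers occur as limits. This paper addresses both questions. We know of no earlier answer to either in infinite dimensions.

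### 1.1 Rates in Banach spaces

Let $0<s\le3$ and $k=\lceil s\rceil-1$. A function has *smoothness $s$* at a point if, on a ball around that point, it is $k$ times Fréchet differentiable with an $(s-k)$-Hölder $k$-th derivative. The Lipschitz hypothesis of [12] gives $s=1$. We write
$$\beta=\max\{s/2,\ s-1\}.$$

A point $\bar z\in\mathcal M$ is *nondegenerate* if there are $\kappa_0,\rho_0>0$ such that
$$I(u)-m\ge\kappa_0|u-\bar z|_E^2\qquad\text{whenever }|u-\bar z|_E\le\rho_0 .\tag{1}$$
This is automatic if $\Phi$ is convex.

Besides the centre $z^\delta$, we follow the *barycentre* $b^\delta$, the mean of $\mu(\,\cdot\mid B_\delta(z^\delta))$. Under (A) alone, Theorem 1 shows that barycentres converge along subsequences in the norm of $E$.

Suppose now that exact maximizers converge to a nondegenerate $\bar z$ at which $\Phi$ has smoothness $s$. Then Theorem 1 gives
$$|b^\delta-\bar z|_E\le C\delta^\beta,\qquad \|z^\delta-\bar z\|\le\delta+C\delta^\beta,\qquad \log\frac{M_\delta}{\mu(B_\delta(\bar z))}\le C\delta^{2\beta}.$$
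The theorem also covers $\varepsilon$-maximizers, and gives weaker conclusions without (1).

The exponents are optimal for every $s$ (Proposition 1). The term $\delta$ can be deleted in Hilbert space. In general Banach spaces it cannot be replaced by $\theta\delta$ for any $\theta<1$, even for smooth convex $\Phi$ (Proposition 2).

### 1.2 The subsequence hides a selection rule

Let $X$ be a Hilbert space, and let $\Phi=\phi\circ L$ with $L$ Hilbert–Schmidt and $\phi\in C^2$. Theorem 2 shows that every limit point of exact maximizers minimizes $\Delta\Phi=\operatorname{tr}D^2\Phi$ over $\mathcal M$. If only one point does so, the whole family converges, even when $I$ has many minimizers.

If moreover $\phi\in C^3$ and the limit $\bar z$ is nondegenerate, then
$$z^\delta=\bar z+\tau(\delta)\,w+o(\tau(\delta))$$
with an explicit $w\in E$. The scale $\tau$ depends only on the prior:
$$\tau(\delta)=\frac12\int(\delta^2-\|y\|^2)\,\gamma_\delta(dy),\qquad \gamma_\delta=\mu_0(\,\cdot\mid B_\delta(0)).\tag{2}$$

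In dimension $d$ we have $\tau\sim\delta^2/(d+2)$, and the result reduces to a Taylor expansion of the smoothed Lebesgue density; compare [7] for Gaussian smoothing. In infinite dimensions $\tau=o(\delta^2)$. For Brownian motion in $L^2(0,1)$, for example, $\tau\asymp\delta^4$.

### 1.3 Explicit Anderson inequalities lose a radius

For reference, the key estimate of Lambley [8, Proposition 3.1] is
$$\frac{\mu_0(B_\delta(z))}{\mu_0(B_\delta(0))}\le\exp\Big(-\min_{h\in E\cap B_\delta(z)}\tfrac12|h|_E^2\Big).$$
Like its predecessors in [3, 12], it gives no decay when $\|z\|\le\delta$. These papers also control $\Phi$ through its oscillation on a ball, which is typically of order $\delta$ however smooth $\Phi$ is. For $s\le1$, our bounds on centres and masses could be extracted in this way. Finer results require the first-order variation of $\Phi$ to cancel, so we keep $\Phi$ inside the integrals.

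Several ingredients are classical.

- The Jensen step in Lemma 1 is the one behind the Gibbs variational principle and the EM algorithm.
- The Gaussian form of the Prékopa–Leindler inequality used in Lemma 2 appears in [4, 9]. Pairing a function with its reflection is a standard route to Anderson's inequality, and also underlies the difference function of [2].
- Lemma 5 uses the Poisson mixture representation of noncentral $\chi^2$ laws.

## 2 Small ball probabilities for posterior measures

The main theorems rest on three technical statements.

1. The barycentre of a most probable ball minimizes a version of $I$ in which $\Phi$ is averaged over a small centred perturbation (Lemma 1).
2. Near a nondegenerate minimizer of smoothness $s>2$, ratios of posterior ball masses are controlled by ratios of prior ball masses, with an error of order $\delta^{2\beta}$ (Lemma 4).
3. In Hilbert space, there is an explicit Anderson inequality that detects arbitrarily small shifts (Lemma 5).

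We use the following facts from [1]. The embedding $E\subset X$ is compact. There is a linear isometry $h\mapsto\hat h$ from $E$ into $L^2(\mu_0)$, and each $\hat h$ is odd almost everywhere. Every $f\in X^*$ equals $\hat h$ for some $h\in E$, in which case $f(u)=\langle h,u\rangle_E$ on $E$. Such $h$ are dense in $E$. The Cameron–Martin formula reads
$$\int F(x+h)\,\mu_0(dx)=\int F(x)\,e^{\hat h(x)-|h|_E^2/2}\,\mu_0(dx).\tag{3}$$

Constants $C$ may change from line to line. They never depend on $\delta$, on $\varepsilon$ or on the centre of the ball.

### 2.1 How to replace a centre by a barycentre

For a bounded $X$-valued random variable $Y$ and $u\in E$, set
$$J_Y(u)=\tfrac12|u|_E^2+\mathbb E\,\Phi(u+Y)\in(-\infty,\infty].$$

**Lemma 1** (Variational property of barycentres). *Let $z$ be an $\varepsilon$-maximizer at radius $\delta$. Let $\nu=\mu(\,\cdot\mid B_\delta(z))$ have mean $b$, and let $Y=x-b$ with $x\sim\nu$. Then $b\in E\cap B_\delta(z)$, $\mathbb EY=0$, $\|Y\|\le2\delta$, and*
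$$J_Y(b)\le J_Y(v)+\varepsilon\qquad\text{for all }v\in E .$$

*Proof.* The ball is closed and convex, so it contains $b$. The claims about $Y$ follow.

By (A), $\nu$ has a bounded density with respect to $\mu_0$. Hence there is $b'\in E$ with $\int\hat h\,d\nu=\langle b',h\rangle_E$ for all $h\in E$. Taking $\hat h=f\in X^*$ gives $f(b)=f(b')$, so $b=b'\in E$. Also $\Phi\in L^1(\nu)$, because $te^{-t}$ is bounded on every half-line $[t_0,\infty)$.

We may assume $J_Y(v)<\infty$. Put $h=b-v$. By (3),
$$e^{\varepsilon}\ge\frac{\mu(B_\delta(z-h))}{\mu(B_\delta(z))}=\int\exp\Big(\Phi(x)-\Phi(x-h)+\hat h(x)-\tfrac12|h|_E^2\Big)\,\nu(dx).$$
Since $\langle b,h\rangle_E-\frac12|h|_E^2=\frac12|b|_E^2-\frac12|v|_E^2$, the exponent has $\nu$-mean $J_Y(b)-J_Y(v)$. Jensen's inequality finishes the proof. $\square$

### 2.2 An Anderson inequality with a potential

For a function $V$ on $X$, write $V_y(u)=\frac12\big(V(u+y)+V(u-y)\big)$. Thus $\frac12|u|_E^2+\Phi_y(u)=J_Y(u)$ when $Y=\pm y$ with equal probabilities.

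**Lemma 2** (Symmetrization). *Let $V:X\to\mathbb R$ be Borel and bounded below on bounded sets.*

*(i) Let $H:B_\delta(0)\to\mathbb R$ be Borel, with $H(y)\le\frac12|u|_E^2+V_y(u)$ for all $y\in B_\delta(0)$ and $u\in E\cap B_\delta(z)$. Then*
$$\int_{B_\delta(z)}e^{-V}d\mu_0\le\int_{B_\delta(0)}e^{-H}d\mu_0 .$$

*(ii) For every $v\in E$,*
$$\int_{B_\delta(v)}e^{-V}d\mu_0\ge\int_{B_\delta(0)}e^{-\frac12|v|_E^2-V_y(v)}\,\mu_0(dy).$$

*Proof.* (i) Put $f=1_{B_\delta(z)}e^{-V}$, $g(x)=f(-x)$ and $k=1_{B_\delta(0)}e^{-H}$. If $u+y$ and $u-y$ both lie in $B_\delta(z)$, then $\|y\|\le\delta$ and $u\in B_\delta(z)$. Therefore
$$k(y)\ge e^{-|u|_E^2/2}\sqrt{f(y+u)\,g(y-u)}\qquad(y\in X,\ u\in E).\tag{4}$$

Let $(h_j)$ be an orthonormal basis of $E$, and let $(\xi_j)$ be independent standard normal variables. The series $\xi=\sum\xi_jh_j$ converges almost surely in $X$ and has law $\mu_0$ [1, Theorem 3.5.1]. Let $\mathcal T_N=\sigma(\xi_j:j>N)$.

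The Prékopa–Leindler inequality [10] concerns nonnegative Borel functions on $\mathbb R^N$. It says that $\int K\ge(\int F\int G)^{1/2}$ whenever $K(p)\ge\sqrt{F(p+q)G(p-q)}$ for all $p,q$. The standard normal density $\varphi$ on $\mathbb R^N$ satisfies $\sqrt{\varphi(p+q)\varphi(p-q)}=\varphi(p)e^{-|q|^2/2}$.

Fix $(\xi_j)_{j>N}$. By (4), the inequality applies to $k\varphi$, $f\varphi$ and $g\varphi$ as functions of the first $N$ coordinates. This gives
$$\mathbb E[k(\xi)\mid\mathcal T_N]\ge\big(\mathbb E[f(\xi)\mid\mathcal T_N]\ \mathbb E[g(\xi)\mid\mathcal T_N]\big)^{1/2}.$$
If $\dim E<\infty$, take $N=\dim E$. Otherwise, reverse martingale convergence and Kolmogorov's zero–one law show that the right side tends almost surely to $\int f\,d\mu_0=\int g\,d\mu_0$. Take expectations and use bounded convergence.

(ii) By (3), the left side equals $\int_{B_\delta(0)}e^{-V(v+y)-\hat v(y)-|v|_E^2/2}\mu_0(dy)$. Average the integrand over $\pm y$ and apply the arithmetic–geometric mean inequality. $\square$

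The case $V=H=0$ of (i) is Anderson's inequality. We will evaluate the right-hand sides with the elementary bounds
$$-\int H\,d\gamma_\delta\ \le\ \log\int e^{-H}d\gamma_\delta\ \le\ -\int H\,d\gamma_\delta+\int H^2d\gamma_\delta\qquad\text{if }|H|\le1.\tag{5}$$
Here $\gamma_\delta=\mu_0(\,\cdot\mid B_\delta(0))$, also when $X$ is not a Hilbert space.

### 2.3 Bounds near a minimizer

**Lemma 3** (Effect of averaging). *Let $\Phi$ have smoothness $s$ at $\bar z\in\mathcal M$. There are $\rho,\kappa,C>0$ such that the following hold for all $u\in E\cap B_\rho(\bar z)$ and all centred $Y$ with $\|Y\|\le r$, where $0\le r\le\rho$.*

*(i) $|J_Y(u)-I(u)|\le Cr^{\min\{s,2\}}$.*

*(ii) If $\bar z$ is nondegenerate, then $J_Y(u)-J_Y(\bar z)\ge\kappa|u-\bar z|_E^2-Cr^{2\beta}$.*

*Proof.* Part (i) is Hölder continuity if $s\le1$. For $s>1$ it follows from Taylor's formula and $\mathbb E\,D\Phi(u)Y=0$.

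For (ii), we first extend (1) to a neighbourhood in $X$. Choose $h\in E$ with $\hat h=f\in X^*$ and $|h-\bar z|_E\le\rho_0/8$. Take $\rho$ so small that $|f(v)|+|\Phi(\bar z+v)-\Phi(\bar z)|\le\rho_0^2/8$ for $\|v\|\le\rho$. If also $v\in E$ and $|v|_E>\rho_0$, then
$$I(\bar z+v)-m=\tfrac12|v|_E^2+\langle\bar z-h,v\rangle_E+f(v)+\Phi(\bar z+v)-\Phi(\bar z)\ge\tfrac14|v|_E^2 .$$
Hence $I(u)-m\ge2\kappa|u-\bar z|_E^2$ on $E\cap B_\rho(\bar z)$, with $2\kappa=\min\{\kappa_0,\frac14\}$.

If $s\le2$, then $2\beta=s$, and (ii) follows from (i). If $s>2$, the map $u\mapsto\mathbb E\Phi(u+Y)-\Phi(u)$ has derivative
$$\mathbb E\big[D\Phi(u+Y)-D\Phi(u)-D^2\Phi(u)Y\big],$$
of norm at most $Cr^{s-1}=Cr^\beta$. So $J_Y(u)-J_Y(\bar z)\ge2\kappa|u-\bar z|_E^2-Cr^\beta|u-\bar z|_E$. Young's inequality gives (ii). $\square$

Suppose $\Phi$ is differentiable at $\bar z\in\mathcal M$. Then
$$\langle\bar z,h\rangle_E+D\Phi(\bar z)h=0\qquad(h\in E),\tag{6}$$
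that is, $\hat{\bar z}=-D\Phi(\bar z)$. By (3), the law of $x-\bar z$ under $\mu$ is therefore proportional to $e^{-\Psi}\mu_0$, where
$$\Psi(x)=\Phi(\bar z+x)-\Phi(\bar z)-D\Phi(\bar z)x .\tag{7}$$

**Lemma 4** (From posterior to prior ratios). *Let $\bar z\in\mathcal M$ be nondegenerate. Suppose $\Phi=\phi\circ L$, where $L$ is a bounded linear map into a Banach space (possibly the identity) and $\phi$ has smoothness $s\in(2,3]$ at $L\bar z$. Put $\Lambda=\int\|Ly\|^{2\beta}\gamma_\delta(dy)$. There are $\theta,C>0$ such that, for all sufficiently small $\delta$ and $\|a\|$,*
$$\frac{\mu(B_\delta(\bar z+a))}{\mu(B_\delta(\bar z))}\le e^{C\Lambda}\left(\frac{\mu_0(B_\delta(a))}{\mu_0(B_\delta(0))}\right)^{\theta}.$$

*Proof.* By (6) and Lemma 3(ii) with $r=0$,
$$\tfrac12|u|_E^2+\Psi(u)=I(\bar z+u)-m\ge\kappa|u|_E^2\qquad(u\in E\cap B_\rho(0)).$$
Choose $p>1$ with $\kappa'=p\kappa-\frac{p-1}2>0$. Then $\frac12|u|_E^2+p\Psi(u)\ge\kappa'|u|_E^2$ on the same set.

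For small $\|u\|$ and $\|y\|$, the derivative of $u\mapsto\Psi_y(u)-\Psi(u)$ has norm at most $C\|Ly\|^\beta$, by the computation in Lemma 3 applied to $\phi$. Since $\Psi(0)=0$,
$$\tfrac12|u|_E^2+p\Psi_y(u)\ge p\Psi_y(0)+\kappa'|u|_E^2-C\|Ly\|^\beta|u|_E\ge p\Psi_y(0)-C\|Ly\|^{2\beta}=:H(y).$$
We have $|\Psi_y(0)|\le C\|Ly\|^2$ and $2<2\beta\le4$, so $H^2\le C\|Ly\|^{2\beta}$.

Let $\bar\Psi=\int\Psi\,d\gamma_\delta=\int\Psi_y(0)\,\gamma_\delta(dy)$. Lemma 2(i) with $V=p\Psi$, together with (5), gives
$$\int_{B_\delta(a)}e^{-p\Psi}d\mu_0\le\mu_0(B_\delta(0))\,e^{-p\bar\Psi+C\Lambda}.$$
Hölder's inequality with $\theta=1-1/p$ now yields
$$\int_{B_\delta(a)}e^{-\Psi}d\mu_0\le\mu_0(B_\delta(a))^\theta\,\mu_0(B_\delta(0))^{1-\theta}\,e^{-\bar\Psi+C\Lambda}.$$
On the other hand, $\int_{B_\delta(0)}e^{-\Psi}d\mu_0\ge\mu_0(B_\delta(0))e^{-\bar\Psi}$ by Jensen's inequality. Dividing proves the claim. $\square$

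### 2.4 Gaussian balls in Hilbert space

In this subsection $X$ is a Hilbert space. Let $(e_j)$ be an orthonormal eigenbasis of the covariance of $\mu_0$, with positive eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\dots$. Write $x_j=\langle x,e_j\rangle$.

**Lemma 5** (An explicit Anderson inequality for small shifts). *For all $a\in X$ and $0<\delta\le\sigma_1$,*
$$\frac{\mu_0(B_\delta(a))}{\mu_0(B_\delta(0))}\le\exp\Big(-\frac12\sum_j\frac{a_j^2}{\sigma_j^2+2\delta^2}\Big).$$

*Proof.* Let $x\sim\mu_0$. Let $T_j$ be the sum of a Poisson number, with mean $a_j^2/(2\sigma_j^2)$, of exponential variables with mean $2\sigma_j^2$. Take all these variables independent of each other and of $x$. The sum $T=\sum T_j$ has finite mean $\|a\|^2$. For $\lambda>0$, direct computation gives
$$\mathbb Ee^{-\lambda T}=\exp\Big(-\sum_j\frac{\lambda a_j^2}{1+2\lambda\sigma_j^2}\Big)=\frac{\mathbb Ee^{-\lambda\|x-a\|^2}}{\mathbb Ee^{-\lambda\|x\|^2}} .$$
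Hence $\|x-a\|^2$ has the same law as $\|x\|^2+T$.

Let $G(t)=\mathbb P(x_1^2\le t)$ and fix $\lambda=1/(4\delta^2)$. For $0<t\le\delta^2$,
$$\frac{G'(t)}{G(t)}\ge\frac{e^{-t/(2\sigma_1^2)}}{2t}\ge\lambda .$$
So $G(t-t')\le e^{-\lambda t'}G(t)$ for all $t\le\delta^2$ and $t'\ge0$. With $S=\sum_{j\ge2}x_j^2$, we obtain
$$\mu_0(B_\delta(a))=\mathbb E\,G(\delta^2-S-T)\le\mathbb Ee^{-\lambda T}\ \mathbb E\,G(\delta^2-S)=\mathbb Ee^{-\lambda T}\,\mu_0(B_\delta(0)).\qquad\square$$

**Lemma 6** (Moments on a small ball). *Let $\tau=\tau(\delta)$ be given by (2). Let $A$ be self-adjoint and of trace class, and let $L$ be Hilbert–Schmidt. Then, as $\delta\to0$,*
$$\int\langle Ay,y\rangle\,d\gamma_\delta=\tau\operatorname{tr}A+o(\tau),\qquad\int\|Ly\|^4d\gamma_\delta\le9\tau^2\|L\|_{HS}^4 .$$
*Moreover, $\tau\sim\delta^2/(d+2)$ if $\dim X=d$, and $\tau=o(\delta^2)$ if $\dim X=\infty$. If $\sigma_j\asymp j^{-\alpha}$ with $\alpha>\frac12$, then $\tau\asymp\delta^{4\alpha/(2\alpha-1)}$.*

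*Proof.* Let $y\sim\gamma_\delta$ and $R=\frac12(\delta^2-\|y\|^2)$, so that $\tau=\mathbb ER\le\delta^2/2$. Gaussian measures are log-concave [1, Section 4.2], and $R$ is a concave function of $y$. Hence $F(t)=\mathbb P(R\ge t)$ is log-concave, with $F(0)=1$. It follows that $F(t+t')\le F(t)F(t')$. Integrating over $t,t'\ge0$ gives $\mathbb ER^2\le2\tau^2$.

Given the other coordinates, $y_j$ is an $N(0,\sigma_j^2)$ variable conditioned on a symmetric interval, and $R$ vanishes at the endpoints. In particular $\mathbb Ey_j^2\le\sigma_j^2$. Integration by parts gives $\mathbb E\,\partial_jg=\sigma_j^{-2}\mathbb E[y_jg]$ for $g=Ry_j$, $R^2y_j$ and $Ry_j^3$. These three identities yield
$$\tau-\mathbb Ey_j^2=\sigma_j^{-2}\,\mathbb E[Ry_j^2],\qquad \mathbb E[Ry_j^2]\le\tfrac12\mathbb ER^2\le\tau^2,\qquad \mathbb Ey_j^4\le3\,\mathbb E[Ry_j^2]\le3\tau^2 .$$
Consequently
$$\tau-\tau^2/\sigma_j^2\le\mathbb Ey_j^2\le\min\{\tau,\sigma_j^2\}.\tag{8}$$

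The measure $\gamma_\delta$ is invariant under sign changes of the coordinates. So $\mathbb E\langle Ay,y\rangle=\sum_jA_{jj}\mathbb Ey_j^2$, and the first claim follows from (8) and dominated convergence. With $K=L^*L$, the same symmetry and the bound $K_{ij}^2\le K_{ii}K_{jj}$ give
$$\mathbb E\|Ly\|^4\le\sum_{i,j}(K_{ii}K_{jj}+2K_{ij}^2)\,\mathbb E[y_i^2y_j^2]\le9\tau^2(\operatorname{tr}K)^2 .$$

Finally, $\delta^2=2\tau+\sum_j\mathbb Ey_j^2$. By (8), this implies $\delta^2/\tau\to2+\dim X$ and
$$\tfrac\tau2\,\#\{j:\sigma_j^2\ge2\tau\}\le\delta^2\le2\tau+\sum_j\min\{\tau,\sigma_j^2\}.$$
If $\sigma_j\asymp j^{-\alpha}$, both outer expressions are of order $\tau^{1-1/(2\alpha)}$. $\square$

### 2.5 Convergence of the maximizers

We return to a general Banach space. Part (a) of the following theorem contains the subsequential convergence of centres from [8, 12].

**Theorem 1** (Quantitative version of Theorem 1 in [12]). *Assume (A). Let $\delta_n\to0$ and $\varepsilon_n\to0$. Let $z_n$ be an $\varepsilon_n$-maximizer at radius $\delta_n$, with barycentre $b_n$.*

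*(a) We have $b_n\in E$ and $\|z_n-b_n\|\le\delta_n$. Every subsequence of $(b_n)$ has a further subsequence that converges in the norm of $E$ to a point of $\mathcal M$.*

*(b) Suppose $\Phi$ has smoothness $s\le2$ at every point of $\mathcal M$. Then, for large $n$, small $\delta$ and all $v\in\mathcal M$,*
$$I(b_n)-m\le C\delta_n^s+\varepsilon_n,\qquad\log\frac{M_\delta}{\mu(B_\delta(v))}\le C\delta^s .$$

*(c) Suppose $z_n\to\bar z$ in $X$, where $\bar z\in\mathcal M$ is nondegenerate and $\Phi$ has smoothness $s\le3$ at $\bar z$. Then, for large $n$,*
$$|b_n-\bar z|_E\le C(\delta_n^\beta+\sqrt{\varepsilon_n}),\qquad\|z_n-\bar z\|\le\delta_n+C(\delta_n^\beta+\sqrt{\varepsilon_n}),$$
$$\log\frac{M_{\delta_n}}{\mu(B_{\delta_n}(\bar z))}\le C\delta_n^{2\beta}+\varepsilon_n .$$

*(d) If in (c) the space $X$ is a Hilbert space, then $\|z_n-\bar z\|\le C(\delta_n^\beta+\sqrt{\varepsilon_n})$ for large $n$.*

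*Proof.* (a) Let $Y_n$ be as in Lemma 1, which gives the first two claims. For large $n$ we have $J_{Y_n}(b_n)\le J_{Y_n}(0)+\varepsilon_n\le C$, by continuity of $\Phi$ at $0$. Assumption (A) with small $\eta$ gives $J_{Y_n}(b_n)\ge\frac14|b_n|_E^2-C$. So $(b_n)$ is bounded in $E$.

From any subsequence, extract one that converges to some $\bar z$ weakly in $E$, and hence strongly in $X$. Lemma 1 and the continuity of $\Phi$ give
$$I(\bar z)\le\limsup_n\tfrac12|b_n|_E^2+\Phi(\bar z)\le I(v)\qquad(v\in E).$$
Thus $\bar z\in\mathcal M$. The choice $v=\bar z$ shows that $\limsup|b_n|_E\le|\bar z|_E$, so the convergence is strong in $E$.

(b) The set $\mathcal M$ is bounded and weakly closed in $E$, hence compact in $X$. So Lemma 3(i) holds with uniform constants on an $X$-neighbourhood $U$ of $\mathcal M$. By (a), $b_n\in U$ for large $n$. The first bound now follows from Lemma 1 with $v\in\mathcal M$.

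Again by (a), if $\delta$ is small and $\varepsilon\le\delta$, every $\varepsilon$-maximizer $z$ satisfies $B_\delta(z)\subset U$. Apply Lemma 2(i) with $V=\Phi$ and $H=m-C\delta^s$, and let $\varepsilon\to0$. This gives $ZM_\delta\le e^{-m+C\delta^s}\mu_0(B_\delta(0))$. Lemma 2(ii) gives $Z\mu(B_\delta(v))\ge e^{-m-C\delta^s}\mu_0(B_\delta(0))$, and the second bound follows.

(c) Lemma 1 with $v=\bar z$ and Lemma 3(ii) with $r=2\delta_n$ give
$$\kappa|b_n-\bar z|_E^2\le C\delta_n^{2\beta}+\varepsilon_n .$$
This proves the first two bounds. For the third, it suffices to show that $\mu(B_{\delta_n}(z_n))\le e^{C\delta_n^{2\beta}}\mu(B_{\delta_n}(\bar z))$. For $s\le2$, apply Lemma 2 as in (b), using Lemma 3(i) at $\bar z$ only. For $s>2$, use Lemma 4 with $L$ the identity, followed by Anderson's inequality.

(d) For $s\le2$ we have $\delta_n\le\delta_n^\beta$ for large $n$, so (c) suffices. For $s>2$, Lemmata 4 and 5 give
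$$-\varepsilon_n\le\log\frac{\mu(B_{\delta_n}(z_n))}{\mu(B_{\delta_n}(\bar z))}\le C\delta_n^{2\beta}-\frac{\theta}{6\sigma_1^2}\|z_n-\bar z\|^2.\qquad\square$$

**Remark 1.** If $\mathcal M=\{\bar z\}$, the convergence assumed in (c) holds for the whole sequence, by (a).

**Theorem 2** (Selection and leading error term). *Assume (A), with $X$ a Hilbert space. Let $\Phi=\phi\circ L$, where $L$ is a Hilbert–Schmidt operator into a Hilbert space $W$ and $\phi\in C^2(W)$ in the Fréchet sense. For each $\delta>0$, let $z^\delta$ maximize $z\mapsto\mu(B_\delta(z))$.*

*(a) Every limit point of $z^\delta$ as $\delta\to0$ minimizes $\Delta\Phi=\operatorname{tr}D^2\Phi$ over $\mathcal M$. If only one point does so, the whole family converges to it.*

*(b) Suppose also that $\phi\in C^3(W)$, and that $z^\delta\to\bar z$ along a null sequence of radii, with $\bar z$ nondegenerate. Then along this sequence*
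$$\|z^\delta-\bar z-\tau(\delta)w\|=o(\tau(\delta)),$$
*where $w\in E$ is the unique solution of*
$$\langle w,h\rangle_E+D^2\Phi(\bar z)[w,h]=-\frac12\sum_jD^3\Phi(\bar z)[e_j,e_j,h]\qquad(h\in E).\tag{9}$$

*Proof.* The operator $D^2\Phi(v)=L^*D^2\phi(Lv)L$ is of trace class. In case (b), so is $D^3\Phi(\bar z)[\cdot,\cdot,h]$, with trace norm at most $C\|h\|$.

(a) Let $z^\delta\to\bar z$ along a null sequence. Then $\bar z\in\mathcal M$ by Theorem 1(a). By Taylor's formula and the continuity of $D^2\phi$, there are $\omega_\delta\to0$ such that
$$\tfrac12|u|_E^2+\Phi_y(u)\ge m+\tfrac12D^2\Phi(\bar z)[y,y]-\omega_\delta\|Ly\|^2$$
for all $u\in E\cap B_\delta(z^\delta)$ and $\|y\|\le\delta$. Lemma 2(i), (5) and Lemma 6 give
$$\log\frac{ZM_\delta}{\mu_0(B_\delta(0))}\le-m-\frac\tau2\Delta\Phi(\bar z)+o(\tau).$$
For fixed $v\in\mathcal M$, Taylor's formula at $v$ and Lemma 2(ii) give in the same way
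$$\log\frac{Z\mu(B_\delta(v))}{\mu_0(B_\delta(0))}\ge-m-\frac\tau2\Delta\Phi(v)+o(\tau).$$
Hence $\Delta\Phi(\bar z)\le\Delta\Phi(v)$. The last claim follows from the compactness in Theorem 1(a).

(b) Let $Q(w,h)$ denote the left side of (9). By (1), $Q(h,h)\ge2\kappa_0|h|_E^2$. So $Q$ is an equivalent inner product on $E$, and (9) has a unique solution. Put $a=z^\delta-\bar z$.

*Step 1: reduction to coordinates.* Apply Lemma 4 with $s=3$. Its left side is at least $1$, and $\Lambda\le C\tau^2$ by Lemma 6. Thus
$$\mu_0(B_\delta(a))\ge e^{-C\tau^2}\mu_0(B_\delta(0)).\tag{10}$$
Lemma 5 now shows that $\sum_{j\ge N}a_j^2\le C\tau^2(\sigma_N^2+2\delta^2)$ for every $N$, with $C$ independent of $N$. In particular $\|a\|\le C\tau\le\delta$ for small $\delta$. By this tail bound, it suffices to prove that $a_j/\tau\to w_j$ for each fixed $j$.

*Step 2: second moments.* Let $\nu$ be the probability measure on $B_\delta(a)$ proportional to $e^{-\Psi}\mu_0$, with $\Psi$ from (7). We claim that, for every self-adjoint trace class $A$,
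$$\int\langle Ax,x\rangle\,d\nu=\tau\operatorname{tr}A+o(\tau).\tag{11}$$
By linearity, we may assume that $A\ge0$ and that $q(x)=\langle Ax,x\rangle$ satisfies $q\le\frac12|\cdot|_E^2$ on $E$. Since $q_y(u)=q(u)+q(y)$, Lemma 2(i) applies with $V=H=\pm q$.

Let $\gamma'=\mu_0(\,\cdot\mid B_\delta(a))$. We use Jensen's inequality, then Lemma 2(i) with (10), and then (5) with Lemma 6 applied to $A^{1/2}$:
$$\mp\int q\,d\gamma'\le\log\int e^{\mp q}d\gamma'\le C\tau^2+\log\int e^{\mp q}d\gamma_\delta\le C\tau^2\mp\int q\,d\gamma_\delta .$$
So $\int q\,d\gamma'=\tau\operatorname{tr}A+o(\tau)$. Since $q\ge0$ and $d\nu/d\gamma'\to1$ uniformly, (11) follows.

*Step 3: the barycentre.* Let $c$ be the mean of $\nu$, so that $\bar z+c$ is the barycentre of $B_\delta(z^\delta)$. By Lemma 1 with $\varepsilon=0$, this point minimizes $J_Y$. Differentiating and subtracting (6) gives
$$\langle c,h\rangle_E+\int\big(D\Phi(\bar z+x)-D\Phi(\bar z)\big)h\ \nu(dx)=0\qquad(h\in E).$$
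By (11), $\int\|Lx\|^2d\nu=O(\tau)$. Taylor's formula for $D\phi$ therefore yields, uniformly in $h$,
$$Q(c,h)=-\frac12\int D^3\Phi(\bar z)[x,x,h]\,\nu(dx)+o(\tau)\|h\| .$$
By (11) again, $Q(c/\tau,h)\to Q(w,h)$ for each $h\in E$. Thus $c/\tau\to w$ weakly in $E$, and in particular $c_j/\tau\to w_j$.

*Step 4: centre versus barycentre.* Fix $j$ and condition $\nu$ on the other coordinates. Then $t=x_j-a_j$ ranges over a symmetric interval. Since $\|x\|\le2\delta$, its density $p$ satisfies
$$|(\log p)'|\le|x_j|/\sigma_j^2+\|D\Psi(x)\|\le C_j\delta .$$
Hence $|p(t)-p(-t)|\le C_j\delta|t|\,(p(t)+p(-t))$, which gives $|\int tp\,dt|\le C_j\delta\int t^2p\,dt$. Average over the other coordinates, and use (11) and Step 1:
$$|c_j-a_j|\le C_j\delta\int(x_j-a_j)^2d\nu=O(\delta\tau).$$
Therefore $a_j/\tau\to w_j$. $\square$

**Remark 2.** The order $\tau$ is attained. Take $\Phi(x)=g(x_1)$, where $g$ is smooth and bounded, $g(t)=t^3$ near $0$, and $|g(t)|\le t^2/(4\sigma_1^2)$. Then $\mathcal M=\{0\}$, the minimizer is nondegenerate, and $w=-3\sigma_1^2e_1$. For Brownian motion in $L^2(0,1)$ we have $\sigma_j\asymp j^{-1}$, so $\|z^\delta\|\asymp\delta^4$.

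### 2.6 The rates in Theorem 1 cannot be improved

**Proposition 1** (The exponent). *Let $X=\mathbb R$, $\mu_0=N(0,1)$ and $0<s\le3$. There is a bounded continuous $\Phi$, of smoothness $s$ at $0$, for which $0$ is the unique minimizer of $I$, is nondegenerate, and has the following property. Along some null sequence of radii, and for some $c>0$, all exact maximizers satisfy*
$$|z^\delta|\ge c\delta^\beta,\qquad|b^\delta|\ge c\delta^\beta,\qquad\log\frac{M_\delta}{\mu(B_\delta(0))}\ge c\delta^{2\beta}.$$

*Proof.* *Case $2\le s\le3$.* Let $\Phi(x)=\frac14\operatorname{sgn}(x)\min\{|x|^s,1\}$, so that $I(x)\ge x^2/4$. Theorem 1 gives $z^\delta=O(\delta^\beta)$. Put $F(z)=\int_{z-\delta}^{z+\delta}e^{-I}dx$. From $F'(z)=e^{-I(z+\delta)}-e^{-I(z-\delta)}$ we find, locally uniformly in $\zeta$,
$$(\log F)'(\zeta\delta^\beta)=-\delta^\beta(\chi(\zeta)+o(1)).$$
Here $\chi(\zeta)=\zeta+\frac14$ if $s>2$, while for $s=2$
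$$\chi(\zeta)=\zeta+\tfrac18\big((\zeta+1)|\zeta+1|-(\zeta-1)|\zeta-1|\big).$$
In both cases $\chi'\ge\frac12$ and $\chi(0)=\frac14$, so $\chi$ has a unique zero $\zeta^*<0$. Hence
$$z^\delta\sim\zeta^*\delta^\beta,\qquad\log\frac{F(z^\delta)}{F(0)}\sim\delta^{2\beta}\int_{\zeta^*}^0\chi(\zeta)\,d\zeta .$$
Finally, $e^{-I}=1+O(\delta^2)$ on $B_\delta(z^\delta)$, so $b^\delta=z^\delta+O(\delta^3)$.

*Case $s<2$.* Let $\psi\not\equiv0$ be smooth, with $0\le\psi\le1$ and support in $[\frac14,\frac34]$. Put $c_1=\frac14\int\psi$ and $c_2=\frac12\sqrt{c_1}$. Choose $\delta_n\downarrow0$ with $\delta_{n+1}^{s/2}\le\delta_n/8$, and set $N_n=\lceil c_2\delta_n^{s/2-1}\rceil$. Take $\delta_1<1$ so small that $(N_n+2)\delta_n\le2c_2\delta_n^{s/2}$ for all $n$. Define
$$\Phi(x)=\sum_n\ \sum_{-N_n\le j<N_n}\delta_n^s\,\psi(x/\delta_n-j).$$
The bumps are supported in disjoint intervals and have the same Hölder seminorm of order $s$. So $\Phi$ has smoothness $s$. Also $I(x)\ge x^2/2$ and $I(0)=0$.

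If $|z|\le(N_n-1)\delta_n$, then $B_{\delta_n}(z)$ contains a whole bump of level $n$. The average of $e^{-I}$ over this ball is then at most $1-c_1\delta_n^s$. On $[N_n\delta_n,(N_n+2)\delta_n]$ we have $\Phi=0$, so $e^{-I}\ge1-\frac12c_1\delta_n^s$ there.

This proves the bound on the masses. It also shows that every maximizer has $|z^{\delta_n}|>(N_n-1)\delta_n$, and hence $|b^{\delta_n}|\ge(N_n-2)\delta_n\sim c_2\delta_n^{s/2}$. $\square$

**Proposition 2** (The term $\delta$). *There are $X$, $\mu_0$ and a convex $\Phi\in C^\infty(X)$ satisfying (A), with $\mathcal M=\{0\}$, and numbers $\varepsilon_n>0$, such that every $\varepsilon_n$-maximizer at radius $\delta_n=2^{-n}$ satisfies $\|z\|>(1-\frac1n)\delta_n$.*

The conclusion persists if the $\varepsilon_n$ are decreased, so it is not caused by the optimization error. The idea is that an off-centre section of a ball can fit a skewed posterior better than any translate of the central section.

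*Proof.* *A planar problem.* Let $\ell_1,\ell_2,\ell_3$ be the linear forms on $\mathbb R^2$ given by three unit vectors with sum zero. Let $g\ge0$ be smooth and convex, with bounded derivatives of all positive orders, and vanishing exactly on $(-\infty,\frac12]$. Put
$$\phi=\sum_ig\circ\ell_i,\qquad c_n=2^{-n^2},\qquad H_t=\{x:|\ell_i(x)-t|\le1,\ i=1,2,3\}.$$
Let $\pi_n$ be the probability measure proportional to $e^{-c_n\phi}N(0,\mathrm{Id})$.

The map $a\mapsto\pi_n(a+H_t)$ is log-concave [10] and invariant under rotation by $2\pi/3$. Its maximum is therefore $P_n(t)=\pi_n(H_t)$. The function $P_n$ is continuous and has compact support.

The set $H_0$ is a regular hexagon. Its edges move at unit speed with $t$, so $P_n'(0)$ is three times the difference between the integrals of the density over the edges $\ell_1=1$ and $\ell_1=-1$. On the first edge $\phi=g(1)$. On the second, $\phi=g(\max\{\ell_2,\ell_3\})<g(1)$ except at the endpoints. The Gaussian factor is even, so $P_n'(0)<0$.

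Put $\theta_n=1-\frac1n$ and $\theta_n'=1-\frac1{2n}$. We can then choose $\eta_n\in(0,1)$ so small that
$$P_n(-\theta_n'\eta_n)>\max_{|t|\le\theta_n\eta_n}P_n(t).\tag{12}$$

*One block.* Let $X_n=\mathbb R^2\times\mathbb R$ carry the norm
$$\|(x,t)\|=\max\{|t|,\ |\ell_i(x)+\eta_nt|:i=1,2,3\}$$
and the measure $\pi_n\otimes N(0,v_n^2)$. The unit ball around $(a,\omega)$ is
$$\{(x,t):|t-\omega|\le1,\ x\in a+H_{\eta_n(\omega-t)}\}.$$
Its mass is at most $\mathbb EP_n(\eta_n(\omega-v_n\xi))$, where $\xi$ is standard normal. As $v_n\to0$, this bound tends to $P_n(\eta_n\omega)$ uniformly in $\omega$. The mass of the unit ball around $(0,-\theta_n')$ tends to $P_n(-\theta_n'\eta_n)$.

By (12), we can therefore fix $v_n\in(0,1)$ and $\varepsilon_n>0$ with the following property. The unit ball around $(0,-\theta_n')$ has at least $e^{2\varepsilon_n}$ times the mass of any unit ball whose centre has norm at most $\theta_n$.

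*The sum of the blocks.* Let $X$ be the $c_0$-sum of the spaces $X_n$. Under $\mu_0$, let the blocks $(x^{(n)},t^{(n)})$ be independent, with laws $N(0,\delta_n^2\mathrm{Id})\otimes N(0,\delta_n^2v_n^2)$. This is a centred Gaussian measure on $X$ with full support. Define
$$\Phi=\sum_nc_n\,\phi(x^{(n)}/\delta_n).$$
We have $|\ell_i(x)|\le2\|(x,t)\|$ on each block, and $\sum_nc_n\delta_n^{-k}<\infty$ for every $k$. So $\Phi$ is smooth. It is also convex and nonnegative with $\Phi(0)=0$. Thus (A) holds and $\mathcal M=\{0\}$.

The posterior is the product of the block measures scaled by $\delta_n$, and balls in $X$ are products of balls. Suppose $\|z\|\le\theta_n\delta_n$. Replace the $n$-th block of $z$ by $\delta_n(0,-\theta_n')$. The new $\delta_n$-ball has mass at least $e^{2\varepsilon_n}\mu(B_{\delta_n}(z))$, so $z$ is not an $\varepsilon_n$-maximizer. $\square$
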